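# The Final Time of Minimum-Delay Solutions for the Dynamic Routing Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

This work asks how long a minimum-delay routing can keep traffic in a network that could be emptied in time $T$. The setting is Segall's fluid model with unity weightings, no inputs and no transit times. For one destination, Shats and Segall showed that such a routing is itself finished by time $T$.

For any number of destinations, we show that all minimum-delay routings have the same total backlog $X(t)$. Among piecewise linear curves with rational corners, we determine exactly which ones occur. We deduce the bound

$$X(t)\le e^{\,e-2}\,X(0)\,e^{-e\,t/T}.$$

Over all networks, neither the rate $e$ nor the factor $e^{e-2}$ can be improved.

We also obtain two sharp bounds on the final time. Finally, we show that a deadline equal to $\sigma$ times the minimum emptying time raises the delay by a worst-case fraction of order $e^{-e\sigma}$, for large $\sigma$.

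## Glossary of Notations

| Symbol | Meaning |
|---|---|
| $X(t)$, $X_0$ | total backlog at time $t$ and at time $0$ |
| $V(t)$ | remaining delay, $\int_t^\infty X$ |
| $J$, $J^*$ | total delay $V(0)$, and its minimum |
| $t_f$ | final time of a routing |
| $T^*$ | least final time of any routing |
| $Q$ | number of initially nonempty queues |
| $x_q$ | initial content of such a queue $q$ |
| $\nu$ | $X_0/\min_q x_q$ |

# Chapter 1. Introduction

## 1.1 Basic Concepts

Shats and Segall [G1] represent a routing by the graph of its total backlog, its trajectory in the "Z-plane". Their algorithm for a single destination rests on two facts. The minimum-delay trajectory lies below every other trajectory (their Theorem 4.2), and it therefore reaches zero at the earliest possible time (their Theorem 4.3). One linear program thus gives the final time in advance. Later algorithms for a single destination appear in [G3] and [G4].

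With several destinations there need be no lowest trajectory. The later literature turns to approximation, either of the total delay [G5] or of the amount delivered at each time [G6]. We ask instead about the exact optimum. **Which curves in the Z-plane can be optimal, and how much later than necessary can they reach zero?**

The closest earlier results concern scheduling with two criteria. Improving on Stein and Wein [A1], Aslam, Rasala, Stein and Young [A2] treat every scheduling problem closed under truncation and concatenation. For $0<\rho\le1$ they obtain a schedule within a factor $1+\rho$ of the least makespan and within a factor $e^\rho/(e^\rho-1)$ of the least weighted completion time. Their method cuts off the tail of an optimal schedule, and it does not bound that tail. We know of no earlier sharp bound on this tail in the routing model.

## 1.2 The Dynamic Model

We use the model of [G2], without inputs. Each link $a$ of a finite directed network has a capacity $C_a>0$. The state $x_i^j(t)\ge0$ is the traffic at node $i$ bound for $j\ne i$. The controls satisfy $u_a^j\ge0$ and $\sum_j u_a^j\le C_a$, and

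$$\dot x_i^j=\sum_{a\text{ into }i}u_a^j-\sum_{a\text{ out of }i}u_a^j .$$

Traffic leaves the network on reaching its destination. A *queue* $q$ is a pair $(i,j)$ with $x_q=x_i^j(0)>0$. We assume that there is at least one queue and that every queue has a path to its destination.

A *routing* is a control with finitely many constant pieces that brings the state to zero. The first time the state is zero is $t_f$, and the control vanishes afterwards. We put

$$X(t)=\sum_{i,j}x_i^j(t),\qquad J=\int_0^\infty X(t)\,dt .$$

A routing is *optimal* if it minimizes $J$. An optimal routing exists [G1, Conclusion 2.1].

## 1.3 Research Overview

### 1.3.1 Objective and Approach

The aim is to find what replaces Theorem 4.3 of [G1] when there are several destinations. We perturb an optimal routing by inserting a short period of the minimum-time routing. This gives an inequality between two points of the optimal trajectory. A network construction then shows that this inequality and convexity are the only restrictions.

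### 1.3.2 Synopsis

Chapter 2 collects three standard tools. Chapter 3 characterizes the optimal trajectories. Chapter 4 derives the bounds and gives the examples that make them sharp. Chapter 5 discusses the assumptions.

### 1.3.3 Contributions

All statements refer to the model of Section 1.2.

(a) All optimal routings have the same curve $X$. This curve is convex, and for every $T\ge T^*$ it satisfies
$$2V(s)\le (t-s)X(s)+T\,X(t)\qquad(0\le s\le t).\tag{1.1}$$
Conversely, every convex piecewise linear curve that has rational corners, ends at zero and satisfies (1.1) is optimal in some network with $T^*\le T$.

(b) The worst-case fraction of the traffic that an optimal routing leaves at time $\sigma T^*$ lies between $e^{-e\sigma}$ and $e^{e-2}e^{-e\sigma}$, for every $\sigma\ge0$. The ratio of these bounds is less than $2.06$.

(c) Every optimal routing has $t_f\le T^*\min\{Q,\ 1+(\ln\nu)/e\}$. The factor $Q$ is best possible, already with two destinations. The coefficient $1/e$ is best possible.

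(d) For every $\rho>0$, some routing ends by $(1+\rho)T^*$ and has delay at most
$$\Big(1+\frac{e^{e-1}}{2(e^{e\rho}-1)}\Big)J^* .$$
The rate $e$ is again best possible. At $\rho=1$ the factor is $1.197$, against $1.582$ from the more general theorem of [A2].

The examples that establish the constant $e$ use a growing number of destinations. With two destinations we show that the decay can still be as slow as exponential, but we do not determine its rate.

# Chapter 2. Representation of Routings by Itineraries

## 2.1 Introduction

We restate the variables $z=u\tau$ of [G1] in terms of paths. We then give a sufficient condition for optimality, which is a form of weak duality for continuous linear programs [G7].

## 2.2 Itineraries

Fix a grid $0=t_0<\dots<t_f$. *Period* $p$ is $[t_{p-1},t_p]$, and its length is $\tau_p$.

**Definition 2.1.** An *itinerary* is a walk from the node of a queue to its destination, with a nondecreasing sequence of periods as labels on its links. It is *delivered* in the period of its last link. A *plan* is a finite family of itineraries with positive amounts such that:

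- the amounts from each queue $q$ add up to $x_q$;
- the amount crossing link $a$ with label $p$ is at most $C_a\tau_p$.

**Lemma 2.1.** A routing has a plan on every grid that contains its switching times, and every plan defines a routing. In both cases $X$ is linear in each period and $X(t_p)$ is the amount delivered after period $p$. Hence $J$ is the sum, over itineraries, of the amount times the midpoint of the delivery period.

*Proof.* For each destination $j$, form a static network with nodes $(i,p)$. Put the flow $\tau_pu_{ik}^j$ on the arc $(i,p)\to(k,p)$, and the flow $x_i^j(t_p)$ on the arc $(i,p)\to(i,p+1)$. Decompose this flow into paths and cycles. Each cycle lies within one period and can be dropped without changing any state. The paths form a plan.

Conversely, divide the link loads of a plan by the period lengths to obtain controls. The resulting states are nonnegative at the grid points and linear between them. □ Lemma 2.1

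The next lemma is essentially Theorem 4.1 of [G1].

**Lemma 2.2.** Let $T\ge T^*$ and $\varepsilon>0$. Any amounts $y_q\le\varepsilon x_q$ can be carried from the queues to their destinations in one period of length $\varepsilon T$.

*Proof.* Take a plan that ends by time $T$. Its total load on link $a$ is at most $C_aT$. Give all its links the same label, and multiply the amounts from $q$ by $y_q/x_q$. □ Lemma 2.2

## 2.3 A Sufficient Condition

**Lemma 2.3.** Assign a number $\theta_q$ to each queue. Assign to each link a price $\pi_a(t)\ge0$ that is continuous, piecewise linear and eventually zero. Suppose that:

(i) Every walk from a queue $q$ to its destination has an initial part $a_1,\dots,a_r$ whose partial sums $\Pi_l=\pi_{a_1}+\dots+\pi_{a_l}$ are all nonincreasing in $t$, and for which $\Pi_r(t)\ge\theta_q-t$ for all $t\ge0$.

(ii) A given routing sends traffic without intermediate storage. At time $t$, the traffic of $q$ uses only paths of total price $\theta_q-t$.

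(iii) Except at finitely many times, this routing saturates every link of positive price.

Then the given routing is optimal.

*Proof.* Take a plan of any routing, on a grid fine enough that the prices are linear in each period. Consider an itinerary of $q$, and let $s_1\le s_2\le\cdots$ be the midpoints of its labels. Since $\Pi_l(s_l)\ge\Pi_l(s_{l+1})$, induction on $l$ gives
$$\sum_{i\le r}\pi_{a_i}(s_i)\ge\Pi_r(s_r)\ge\theta_q-s_r .$$
Its delivery midpoint plus all the prices it meets is therefore at least $\theta_q$. Multiply by the amounts, add, and use the capacity constraints:
$$J\ge\sum_q\theta_qx_q-\sum_aC_a\int_0^\infty\pi_a(t)\,dt .$$
By (ii) and (iii), the given routing attains this bound. □ Lemma 2.3

In the constructions below, a *wide* link has price zero and a capacity large enough for all the routings described.

# Chapter 3. The Optimal Trajectory in the Z-Plane

## 3.1 Introduction

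Section 3.2 derives necessary conditions on an optimal curve. Section 3.3 shows that they are sufficient for curves with rational corners.

## 3.2 Necessary Conditions

The first proof uses the classical variation of the time scale.

**Theorem 3.1.** All optimal routings have the same curve $X$, and this curve is convex.

*Proof.* Merging two adjacent periods of a plan gives another plan. It replaces $X$ on these periods by its chord, as in [G1, Lemma 4.1]. At a concave corner this would lower $J$, so an optimal curve is convex.

Let $x$ and $\tilde x$ be optimal state trajectories, with controls $u$ and $\tilde u$. Let $\eta$ be continuous, piecewise linear and eventually zero, with $\eta(0)=0$ and $|\dot\eta|\le1$. For $|\varepsilon|<1$, consider
$$\tfrac12x\big(t+\varepsilon\eta(t)\big)+\tfrac12\tilde x\big(t-\varepsilon\eta(t)\big).$$
Its control is a combination of values of $u$ and $\tilde u$ with weights $(1\pm\varepsilon\dot\eta)/2$. It is therefore the trajectory of a routing.

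The delay of this routing is least at $\varepsilon=0$. Both curves are Lipschitz, so we may differentiate under the integral and obtain $\int\eta\,\frac{d}{dt}(X-\tilde X)\,dt=0$. This holds for every $\eta$, so $X-\tilde X$ is constant. It vanishes at $t=0$. □ Theorem 3.1

We may now speak of *the optimal curve* of a network. It is strictly decreasing on $[0,t_f]$, and all optimal routings have the same $t_f$.

**Theorem 3.2.** The optimal curve satisfies (1.1) for every $T\ge T^*$.

*Proof.* It suffices to treat $s\le t\le t_f$. Take an optimal plan on a grid containing $s$ and $t$. Call an itinerary *late* if it is delivered after $s$. The late itineraries have total amount $X(s)$, and only they use the periods after $s$.

For small $\varepsilon>0$, make three changes.

1. Multiply every late amount by $1-\varepsilon$. The traffic withheld stays in its original queue.
2. Multiply the length of every period after $s$ by $1-\varepsilon$. The capacity constraints still hold.
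3. At the grid point that was $t$, insert a period of length $\varepsilon T$ and deliver the withheld traffic in it. Lemma 2.2 allows this, because at most $\varepsilon x_q$ was withheld from queue $q$.

Measured from time $s$, the delay of the late traffic was $V(s)$. It is now
$$(1-\varepsilon)^2V(s)+(1-\varepsilon)\,\varepsilon T\,X(t)+\varepsilon X(s)\Big[(1-\varepsilon)(t-s)+\frac{\varepsilon T}2\Big].$$
No other delay has changed. By optimality, the derivative at $\varepsilon=0$ is nonnegative, and this is (1.1). □ Theorem 3.2

## 3.3 Construction of a Network with a Given Curve

**Definition 3.1.** A *convex curve* is a convex piecewise linear function on $[0,\infty)$ that is positive on some interval $[0,t_f)$ and zero afterwards.

Let $X$ be a convex curve that is linear between the points $0=t_0<\dots<t_f$, and put $X_k=X(t_k)$. On period $j$ write $X(t)=r_j(\theta_j-t)$. Define
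$$w_j=X_{j-1}-X_j,\qquad a_{kj}=(\theta_j-t_k)^+\qquad(0\le k<f,\ 1\le j\le f).$$
By convexity, $\theta_j$ is nondecreasing in $j$, $t_j\le\theta_j\le t_f$, and
$$a_{kj}\,r_j\le X_k,\quad\text{with equality for }k=j-1\text{ and }k=j.\tag{3.1}$$

**Lemma 3.1.** Suppose that all $t_k$ and $\theta_j$ are integers and that
$$\sum_j a_{kj}w_j\le TX_k\qquad(0\le k<f).\tag{3.2}$$
Then $X$ is the optimal curve of an acyclic network with $T^*\le T$, in which every queue has exactly one route. For this network,
$$\nu=\frac{t_fP^2X_0}{\min_jw_j},\qquad\text{where }P=(ft_f)^3+1 .$$

*Proof.* We want $f$ classes of traffic and $f$ blocks of links, such that every route of class $j$ crosses $a_{kj}$ links of block $k$. We must also prevent traffic from changing routes at a shared link. For this we use the known device of directions in convex position, as in Hesse [A4].

*The network.* Put $M=t_f$ and $H=fM$.

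- A *type* of *class* $j$ is a pair $(j,m)$ with $1\le j\le f$ and $m\in\mathbb Z_M$. Number the types $b=1,\dots,H$, and put $v_b=(b,b^2)\in\mathbb Z_P^2$.
- A *stage* of *block* $k$ is a pair $(k,n)$ with $0\le k<f$ and $n\in\mathbb Z_M$. Number the stages $h=1,\dots,H$, in order of increasing block.
- Type $(j,m)$ is *charged* at stage $(k,n)$ if the residue of $n-m$ in $\{0,\dots,M-1\}$ is less than $a_{kj}$.

We have $a_{kj}\le M$. So a type of class $j$ is charged at exactly $a_{kj}$ stages of block $k$, and a stage of block $k$ charges exactly $a_{kj}$ types of class $j$.

The main nodes are $(h,z)$, for $0\le h\le H$ and $z\in\mathbb Z_P^2$. For each stage $h$, of block $k$ say, and for each $z$, add the following links:

- a *narrow* link of capacity $X_k$ from $(h-1,z)$ to a new node $(h-1,z)'$;
- for each type $b$, a wide link into $(h,z+v_b)$. It starts at $(h-1,z)'$ if $b$ is charged at $h$, and at $(h-1,z)$ otherwise.

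For every $z$ and every type $b$, of class $j$ say, place the amount $w_j$ at $(0,z)$ with destination $(H,z+Hv_b)$.

*Routes.* A route for this queue corresponds to a sequence of types $b_1,\dots,b_H$ with $\sum v_{b_h}=Hv_b$ in $\mathbb Z_P^2$. Both coordinates on both sides are positive integers less than $P$. Hence $\sum b_h=Hb$ and $\sum b_h^2=Hb^2$, which gives $\sum(b_h-b)^2=0$. The route is therefore unique.

A narrow link lies on exactly one route of each type charged at its stage. So a narrow link of block $k$ lies on exactly $a_{kj}$ routes of class $j$.

*Minimum time.* Send every queue of class $j$ at the constant rate $w_j/T$. This is feasible by (3.2), so $T^*\le T$.

*Minimum delay.* During period $j$, send every queue of class $j$ at rate $r_j$, and send nothing else. By (3.1), this is feasible and saturates the narrow links of block $j-1$, and those of block $j$ if $j<f$. The resulting backlog is $MP^2X(t)$.

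To prove optimality, give the narrow links of block $k$ the price that equals $1$ at $t_k$, vanishes at the other grid points and after $t_f$, and is linear in each period. Condition (iii) of Lemma 2.3 then holds. A partial sum of prices along a route of class $j$ interpolates a sequence
$$a_{0j},\ \dots,\ a_{k-1,j},\ c,\ 0,\ \dots,\ 0\qquad\text{with }0\le c\le a_{kj}.$$
This sequence is nonincreasing, and hence so is the partial sum.

The full sum interpolates the convex function $(\theta_j-t)^+$ at the grid points. It is therefore at least $\theta_j-t$, with equality on $[0,t_j]$. Conditions (i) and (ii) hold with $\theta_q=\theta_j$, and the routing is optimal.

Finally, divide all amounts and capacities by $MP^2$. □ Lemma 3.1

**Theorem 3.3.** Let $T>0$, and let $X$ be piecewise linear with finitely many corners, with $X_0>0$, and with $X_0$ and both coordinates of every corner rational. Then $X$ is the optimal curve of some network with $T^*\le T$ if and only if it is a convex curve satisfying (1.1).

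*Proof.* Necessity follows from Theorems 3.1 and 3.2.

For sufficiency, change the unit of time so that all $t_k$ and $\theta_j$ are integers. Fix $k$. The indices with $\theta_j>t_k$ form a set $\{i+1,\dots,f\}$ with $i\le k$. Also, $(\theta_j-t_k)w_j$ is the integral over period $j$ of $X(t)+(t_k-t)\dot X(t)$. Integration by parts gives
$$\sum_ja_{kj}w_j=\int_{t_i}^{t_f}\big[X(t)+(t_k-t)\dot X(t)\big]dt=2V(t_i)-(t_k-t_i)X(t_i).$$
By (1.1), this is at most $TX_k$. Now apply Lemma 3.1. □ Theorem 3.3

# Chapter 4. Bounds on the Backlog and on the Final Time

## 4.1 Introduction

Sections 4.2 to 4.4 prove bounds valid for every network of Section 1.2. Section 4.5 shows how far they are sharp.

## 4.2 Decay of the Backlog

**Lemma 4.1.** If $g$ is convex and piecewise linear on $[0,m]$, then
$$g(m/e)+\int_{m/e}^m g(r)\frac{dr}r\le\frac2m\int_0^mg(r)\,dr .$$

*Proof.* By scaling, take $m=1$. Equality holds for $g=1$ and for $g=r$. So it suffices to check $g(r)=(c-r)^+$ with $0<c<1$. The right side is then $c^2$. The left side is $0$ if $c\le1/e$, and it is $c(1+\ln c)\le c^2$ otherwise. □ Lemma 4.1

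**Theorem 4.1.** Every convex curve satisfying (1.1) obeys
$$X(t)\le e^{\,e-2}X_0\,e^{-et/T}\qquad(t\ge0).\tag{4.1}$$
In particular, (4.1) holds for every optimal routing, with $T=T^*$.

*Proof.* Normalize $X_0=1$. Let $g:[0,1]\to[0,t_f]$ be the inverse of $X$. It is convex and decreasing, with $g(1)=0$, and
$$V(g(m))=\int_0^mg-m\,g(m).$$
With $s=g(m)$ and $t=g(r)$, inequality (1.1) becomes linear in $g$:
$$\frac2m\int_0^mg\le g(m)+g(r)+\frac{Tr}m\qquad(0<r\le m\le1).\tag{4.2}$$

Define
$$F(m)=\frac2m\int_0^mg-\int_{m/e}^mg(r)\frac{dr}r .$$
By (4.2) with $r=m/e$,
$$-mF'(m)=\frac2m\int_0^mg-g(m)-g(m/e)\le\frac Te .$$
By (4.2) with $m=1$,
$$F(1)=\int_{1/e}^1\Big[2\int_0^1g-g(r)\Big]\frac{dr}r\le T\Big(1-\frac1e\Big).$$
Together with Lemma 4.1, these two estimates give
$$g(m/e)\le F(m)\le T\Big(1-\frac1e\Big)-\frac Te\ln m .$$
Equivalently, for $0<r\le1/e$,
$$g(r)\le\frac Te\,(e-2-\ln r).\tag{4.3}$$

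For $1/e\le r\le1$, convexity and the bound $g(1/e)\le T(1-1/e)$ give $g(r)\le T(1-r)$. This implies (4.3) as well, because $\ln(er)\le er-1$. Putting $r=X(t)$ in (4.3) proves (4.1) for $t<t_f$. For $t\ge t_f$ it is trivial. □ Theorem 4.1

## 4.3 The Final Time

**Theorem 4.2.** Every optimal routing satisfies
$$t_f\le T^*\min\Big\{Q,\ 1+\frac{\ln\nu}e\Big\}.$$

*Proof.* Write $T=T^*$. Take an optimal plan whose periods have length at most $\delta$. Let $c_q$ be the end of the last period in which traffic from $q$ is delivered.

Let $t$ be a grid point, and let $S$ be any set of queues with $c_q>t$. Insert a period of length $\varepsilon T$ at $t$. This adds $\varepsilon TX(t)$ to the delay.

For each $q\in S$, withdraw the amount $\varepsilon x_q$ from an itinerary delivered in its last period, and deliver that amount in the new period. This is possible for small $\varepsilon$, by Lemma 2.2. It saves at least $\varepsilon x_q(c_q-\delta-t)$. Optimality therefore gives
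$$\sum_{q\in S}x_q(c_q-\delta-t)\le T\,X(t).\tag{4.4}$$

For the first bound, let $t<t_f$ and let $S$ contain all queues with $c_q>t$. Then $X(t)\le\sum_Sx_q$, so some $q\in S$ has $c_q\le t+T+\delta$. Start at $t=0$ and repeatedly replace $t$ by such a $c_q$. The set $S$ shrinks at each step, so $t_f\le Q(T+\delta)$.

For the second bound, put $t=T(e-1+\ln\nu)/e$. If $t\ge t_f$ there is nothing to prove. Otherwise choose the grid to contain $t$. By (4.1), $X(t)\le\min_qx_q/e$. Apply (4.4) to a single queue with $c_q=t_f$, to get
$$t_f\le t+\delta+\frac Te=T\Big(1+\frac{\ln\nu}e\Big)+\delta .$$
Let $\delta\to0$ in both bounds. □ Theorem 4.2

## 4.4 The Cost of a Deadline

In this section $X$ and $V$ refer to the optimal curve.

**Theorem 4.3.**

(a) For every $\rho>0$, some routing has final time at most $(1+\rho)T^*$ and delay at most
$$\Big(1+\frac{e^{e-1}}{2(e^{e\rho}-1)}\Big)J^*.$$

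(b) Every routing that ends by time $t$ has delay at least $J^*+V(t)/2$.

*Proof.* (a) Put $T=T^*$ and $t=\rho T$. We truncate an optimal plan as in [A1]. Keep the itineraries delivered by time $t$. Hold all other traffic in its original queue, and deliver it during $[t,t+T]$ by Lemma 2.2. The delay is at most $J^*+TX(t)/2$.

We may assume $t<t_f$. For each $s\le t$, the shifted curve $X(s+\cdot)$ is a convex curve satisfying (1.1) with the same $T$. Theorem 4.1 therefore gives
$$X(s)\ge e^{2-e}X(t)\,e^{e(t-s)/T}.$$
Integrating over $0\le s\le t$ yields $J^*\ge e^{1-e}\,TX(t)\,(e^{e\rho}-1)$, which proves (a).

(b) Let the given routing have delay $\tilde J$. On $[0,t]$, run its average with an optimal routing. The state at time $t$ is then half the optimal state $x(t)$. Continue with the state $\frac12x(t+2r)$ at time $t+r$, which uses only control values of the optimal routing. The result is a routing, so
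$$\tfrac12\tilde J+\tfrac12\big(J^*-V(t)\big)+\tfrac14V(t)\ge J^* .$$
This is (b). □ Theorem 4.3

## 4.5 Examples

**Example 4.1: the constant $e$.** Let $R\ge2$ be an integer, and put $\beta=1-1/R$ and $\ell=R^2$. Let $X$ interpolate the values $X(k)=\beta^k$ for $k=0,\dots,\ell$, and then fall linearly to zero at time $\ell+R$.

This is a convex curve with $f=\ell+1$ and $\theta_j=j-1+R$. Its amounts are
$$w_j=\frac{\beta^{j-1}}R\quad(j\le\ell),\qquad w_{\ell+1}=\beta^\ell=\sum_{j>\ell}\frac{\beta^{j-1}}R .$$
Substituting $i=j-1+R-k$, we obtain
$$\sum_ja_{kj}w_j\le\frac{\beta^{k-R}}R\sum_{i\ge1}i\beta^i=R\,\beta^{1-R}\beta^k<eR\,X_k .$$
By Lemma 3.1, $X$ is the optimal curve of a network with $T^*\le eR$.

For $t\le\ell$ we have $X(t)\ge\beta^t\ge e^{-t/(R-1)}$. Also $V(0)\le\sum_{k<\ell}\beta^k+R\beta^\ell/2\le R$. For fixed $\sigma$, it follows that
$$\liminf_{R\to\infty}\frac{X(\sigma T^*)}{X_0}\ge e^{-e\sigma},\qquad\liminf_{R\to\infty}\frac{V(\sigma T^*)}{V(0)}\ge e^{-e\sigma}.$$

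In Lemma 3.1, $P$ is bounded by a polynomial in $R$, and $\min_jw_j=\beta^{\ell-1}/R$. Hence $\ln\nu=R+O(\ln R)$. Since $t_f=R^2+R$,
$$\frac{t_f}{T^*}\ge\frac Re=\frac{\ln\nu}e-O(\ln\ln\nu).$$
□ Example 4.1

**Example 4.2: the factor $Q$, with two destinations.** Fix integers $K\ge2$ and $Q\ge1$. Put $C_k=(K^2Q)^{-k}$ for $1\le k\le Q$, and $C_{Q+1}=0$.

Queue $k$ sits at its own node and has destination $d_{k\bmod2}$. Its *main route* passes through a *chain* of $K$ links of capacity $C_k$. These links have distinct end nodes, and all connections between the parts of the network are wide links.

For $k<Q$, queue $k$ also has $K$ *side routes*. Each leads to the tail of one link of chain $k+1$, crosses that link, and goes from its head directly to $d_{k\bmod2}$. No link leaves a destination.

Put $\theta_k=(K-1)k+1$ for $k\ge0$. Let queue $k$ send:

- at rate $C_{k+1}$ on each side route during $[0,\ \theta_k-1]$;
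- at rate $C_k$ on its main route during $[\theta_{k-1}-1,\ \theta_k]$.

Define $x_k$ as the total sent, so that $x_k=KC_k+K(K-1)kC_{k+1}\le(K+1)C_k$. The main routes alone then show that $T^*\le K+1$.

Give each link of chain $k$ the nonincreasing price
$$\max\{(\theta_{k-1}-t)^+,\ (\theta_k-t)^+/K\}.$$
A walk from queue $k$ to its destination contains either all of chain $k$ or a link of chain $k+1$. Its price is thus at least $\theta_k-t$.

The two terms of the maximum cross at $t=\theta_{k-1}-1$, so every route is used only while its price equals $\theta_k-t$. Chain $k$ is exactly saturated on $[0,\theta_k]$. By Lemma 2.3 the routing is optimal, and
$$\frac{t_f}{T^*}\ge\frac{(K-1)Q+1}{K+1}\longrightarrow Q\qquad(K\to\infty).$$
For $K=2$ the network has $5Q+2$ nodes, and $t_f/T^*\ge(Q+1)/3$. □ Example 4.2

**Example 4.3: an exponential tail, with two destinations.** The pattern is modelled on the trees of Kubicka and Schwenk [A3], whose minimum-sum colourings need many colours.

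Fix $\ell\ge2$ and put $C_k=4^{-k}$. For $1\le k\le\ell$ and $c\in\{0,1\}$, there is a queue $(k,c)$ with destination $d_c$. Its traffic must first cross its own chain of links of capacity $C_k$, joined by wide links. For $i=1,\dots,k-1$ in order, this chain has $k-i+1$ links of *rank* $i$.

From the end of the chain, the queue has the following parallel *exits*:

- every link of rank $k$ in the chain of a queue $(k',1-c)$ with $k'>k$. Such a link is reached by a wide link and followed by a wide link to $d_c$;
- a private link to $d_c$, also of rank $k$, which brings the total exit capacity to $C_k$.

The private link has positive capacity, because $\sum_{i\ge1}(i+1)4^{-i}=7/9$.

During $[k-2,k-1]$, for $k\ge2$, let queue $(k,c)$ saturate all its exits. During $[k-1,k]$, let it saturate all except the two exits in the chain of $(k+1,1-c)$, if that queue exists. Those two are then saturated by $(k+1,1-c)$ itself. This routing is feasible, and it saturates every link of rank $k$ on $[k-2,k]\cap[0,\infty)$.

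Define the initial amounts as the totals sent. They are $C_1/2$ for $k=1$, $3C_k/2$ for $1<k<\ell$, and $2C_\ell$ for $k=\ell$.

Give the links of rank $k$ the price $(1-|t-k+1|)^+$. Every walk from $(k,c)$ to $d_c$ begins with the whole chain of $(k,c)$ and one exit, since earlier departures lead only to $d_{1-c}$. Along this part the partial sums interpolate nonincreasing sequences, as in Lemma 3.1, and the total is $(k-t)^+$. By Lemma 2.3, the routing is optimal.

Now send each queue at a constant rate over $[0,4]$, spread over its exits in proportion to their capacities. A link of positive rank has at most two users, and each takes at most half of its capacity. Hence $T^*\le4$.

We have $X_0\le4/3$. At time $t\le\ell-3$, the two queues with $k=\lceil t\rceil+2$ have not yet sent anything, so $X(t)\ge3\cdot4^{-t-3}$. Also $t_f=\ell$ and $\nu\le4^\ell$. Therefore
$$\frac{X(\sigma T^*)}{X_0}\ge\frac{256^{-\sigma}}{32}\quad(4\sigma\le\ell-3),\qquad\frac{t_f}{T^*}\ge\frac{\ln\nu}{\ln256}.$$
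□ Example 4.3

**Conclusion 4.1.** Take suprema over all networks of Section 1.2.

(a) For every $\sigma\ge0$,
$$e^{-e\sigma}\le\sup\frac{X(\sigma T^*)}{X_0}\le e^{e-2}e^{-e\sigma}.$$
The upper bound is attained at $\sigma=1-1/e$ by a single link. So neither constant in (4.1) can be improved.

(b) For each $Q$, the supremum of $t_f/T^*$ over networks with $Q$ queues equals $Q$, even with at most two destinations. With two destinations and $n$ nodes, the worst ratio is $\Theta(n)$. When the number of destinations is unrestricted, the coefficient $1/e$ of $\ln\nu$ in Theorem 4.2 cannot be lowered.

(c) Let $\Delta(\sigma)$ be the supremum of the relative increase in the least delay caused by the deadline $\sigma T^*$. For $\sigma>1$,
$$\tfrac12e^{-e\sigma}\le\Delta(\sigma)\le\frac{e^{e-1}}{2(e^{e(\sigma-1)}-1)}.$$

*Proof.* The upper bounds are Theorems 4.1, 4.2 and 4.3(a), together with $Q\le2n$ for two destinations. The lower bounds follow from Examples 4.1 and 4.2, using Theorem 4.3(b) for part (c). □ Conclusion 4.1

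# Chapter 5. Conclusions

## 5.1 Discussion

With a second destination, minimum delay no longer implies minimum time, and the ratio of the two final times can grow linearly with the network. The traffic affected is nevertheless small in every network. An optimal routing delivers more than $86\%$ of the traffic by time $T^*$, and more than $99\%$ by time $2T^*$.

The proofs of the upper bounds also apply to positive weightings that depend only on the destination. One replaces each amount by the weighted amount throughout.

Weightings that depend on the node behave differently. Let node 1, of weight $1$, hold one unit of traffic. Give it unit-capacity links to the destination and to node 2. Let node 2 have small weight $\alpha$ and a link of capacity $\alpha$ to the destination. Here $Q=\nu=1$ and $T^*\le1$.

Splitting the traffic equally between the two paths costs at most $1/4+1/8$. A routing that ends by time $1/(10\alpha)$ must send at least $0.9$ on the direct link, and so costs at least $0.405$. The optimal final time therefore exceeds $1/(10\alpha)$, and Theorem 4.2 has no analogue in this case.

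## 5.2 Suggestions for Further Work

(a) Determine the best decay rate for exactly two destinations. Theorem 4.1 and Example 4.3 place it between $e$ and $\ln256\approx5.55$.

(b) Close the factor $e^{e-2}$ in Conclusion 4.1(a) for large $\sigma$. By Theorem 3.3 and (4.2), this is in essence a linear extremal problem for one convex function.

(c) Extend the characterization to networks with constant inputs.

# References

### 1. Dynamic Routing and Flows

[G1] Shats, S., and Segall, A., "Open-Loop Solutions for the Dynamic Routing Problem," Report LIDS-R-992, MIT, May 1980.

[G2] Segall, A., "The Modeling of Adaptive Routing in Data-Communication Networks," IEEE Trans. on Comm., COM-25 (1977), 85–95.

[G3] Hajek, B., and Ogier, R.G., "Optimal Dynamic Routing in Communication Networks with Continuous Traffic," Networks, 14 (1984), 457–487.

[G4] Fleischer, L., "Faster Algorithms for the Quickest Transshipment Problem," SIAM J. Optim., 12 (2001), 18–35.

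[G5] Fleischer, L., and Sethuraman, J., "Efficient Algorithms for Separated Continuous Linear Programs: The Multicommodity Flow Problem with Holding Costs and Extensions," Math. Oper. Res., 30 (2005), 916–938.

[G6] Groß, M., Kappmeier, J.-P.W., Schmidt, D.R., and Schmidt, M., "Approximating Earliest Arrival Flows in Arbitrary Networks," Proc. European Symposium on Algorithms, 2012.

[G7] Anderson, E.J., and Nash, P., *Linear Programming in Infinite-Dimensional Spaces*, Wiley, 1987.

### 2. Scheduling and Combinatorial Constructions

[A1] Stein, C., and Wein, J., "On the Existence of Schedules that are Near-Optimal for Both Makespan and Total Weighted Completion Time," Operations Research Letters, 21 (1997).

[A2] Aslam, J., Rasala, A., Stein, C., and Young, N., "Improved Bicriteria Existence Theorems for Scheduling," Proc. ACM-SIAM Symposium on Discrete Algorithms, 1999; arXiv:cs/0205008.

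[A3] Kubicka, E., and Schwenk, A.J., "An Introduction to Chromatic Sums," Proc. ACM Computer Science Conference, 1989.

[A4] Hesse, W., "Directed Graphs Requiring Large Numbers of Shortcuts," Proc. ACM-SIAM Symposium on Discrete Algorithms, 2003.
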